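# SEQUENCES, CLUSTER POINTS, AND NETS IN NONSMOOTH CONE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia associated three limiting coderivatives with a locally Lipschitzian mapping from an Asplund space $X$ into an ordered Banach space $Y$. These are formed from limits of sequences, cluster points of sequences, and limits of nets. Their pointbased optimality conditions use nets whenever $\dim X=\infty$. We ask which limiting procedure is really needed.

Cluster points suffice for all such $X$ and $Y$: they give the subgradient estimate for supremum functions and, for solid cones, the multiplier rule and the sufficient condition for metric regularity. The key is a fuzzy estimate for regular subgradients of suprema over weak* compact sets, with an error that is small in the *weak* topology of $X^*$.

If $X\ne\{0\}$ is also weakly compactly generated, then convergent sequences give the subgradient estimate for all solid cones in $Y$ exactly when the dual ball of $Y$ is weak* sequentially compact. For semi-infinite systems on $\mathbb R^n$ we characterize the compact index sets for which they give it. Convergent sequences fail for $Y=l^\infty$. Under the continuum hypothesis they also fail for $Y=\mathcal C[0,1]$ and a suitable Asplund space $X$.

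**Key words:** cone-constrained optimization, semi-infinite programming, coderivatives, supremum functions, Asplund spaces, weak* sequential compactness

**MSC subject classifications:** 49J52, 49J53, 90C34, 46B26

## 1 Introduction

This paper concerns the passage to the limit in necessary optimality conditions for the *cone-constrained program*

$$\text{minimize }\ \vartheta(x)\ \text{ subject to }\ f(x)\in-\Theta,\quad x\in\Omega. \tag{1.1}$$

Here $f$ is a locally Lipschitzian mapping from an Asplund space $X$ to a Banach space $Y$, and $\Theta\subset Y$ is a closed convex cone. Semi-infinite and infinite programs lead to $Y=\mathcal C(T)$ and $Y=l^\infty(T)$. These spaces are usually not Asplund, so the sequential calculus of [13, 16] does not apply to them.

Mordukhovich and Nghia [15] treat (1.1) through the *supremum function*

$$\psi(x):=\max_{y^*\in\Lambda}\langle y^*,f(x)\rangle, \tag{1.2}$$

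where $\Lambda$ may be taken to be a convex weak* compact set of positive functionals. Their pointbased optimality conditions rest on the estimate

$$\partial\psi(\bar x)\subset\bigcup\big\{Df(\bar x)(y^*)\ \big|\ y^*\in\Lambda,\ \langle y^*,f(\bar x)\rangle=\psi(\bar x)\big\}. \tag{1.3}$$

In [15, Theorem 3.3] the symbol $D$ has three meanings. In general it is the *topological* coderivative, defined by nets. If $\dim X<\infty$, it is the smaller *cluster* coderivative, which was introduced in that paper. If, in addition, the dual ball of $Y$ is weak* sequentially compact, it is the still smaller *sequential* coderivative.

Do these three levels belong to the problem or only to the proof? The choice matters, since a larger coderivative weakens the optimality condition and makes the constraint qualification harder to satisfy. We obtain the following answers.

**(A)** Nets are never needed. Estimate (1.3) holds with the cluster coderivative for every Asplund space $X$ and every Banach space $Y$ (Theorem 4.1).

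**(B)** The compactness assumption on $Y$ is exact. Let $X\neq\{0\}$ be an Asplund space with property (P) of Section 5, for instance a reflexive or separable one. Then the sequential form of (1.3) holds for all solid cones in $Y$ if and only if the dual ball of $Y$ is weak* sequentially compact (Theorem 5.2).

**(C)** Let $X=\mathbb R^n$, let $T$ be compact, and let $\Lambda\subset\mathcal C(T)^*$ be the set of probability measures. The sequential form holds if and only if every sequence of nonempty open subsets of $T$ has a subsequence carrying weak* convergent probability measures (Theorem 6.1). For $Y=l^\infty$ even the sequential Fritz John rule fails (Example 6.2).

**(D)** Under the continuum hypothesis, the extra assumption on $X$ in (B) cannot be omitted. The sequential estimate and multiplier rule then fail on some Asplund spaces with $Y=\mathcal C[0,1]$ (Theorem 7.3). We do not know whether such an example exists in ZFC alone.

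For scalar functions, sequential and topological limits of subgradients were compared by Borwein and Fitzpatrick [2] and by Mordukhovich and Shao [16]; see [17] for coderivatives in smooth spaces. Fuzzy estimates for nonconvex suprema are due to Ledyaev and Treiman [12] (see also [3, Theorem 3.18]), Mordukhovich and Nghia [14, 15], and Pérez-Aros [19]. In general Asplund spaces, the estimates known to us measure the error by weak* neighborhoods. This does not give (A), because a point in the weak* closure of a bounded set need not be a cluster point of any sequence from that set. We therefore prove an estimate with weak neighborhoods, which is the main technical result of the paper.

Section 2 contains the definitions and reduces the applications to a single limiting property. Section 3 proves the weak fuzzy estimate. Sections 4–7 establish (A)–(D), in this order.

We write $\mathbb B_r(x)$ for closed balls and $\mathbb B_X$ for the closed unit ball. The symbols co and $\mathrm{cl}^*$ denote the convex hull and the weak* closure. The weak topology of $X^*$ is $\sigma(X^*,X^{**})$.

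## 2 Tools of Generalized Differentiation

**Standing Assumptions.** The space $X$ is Asplund, $Y\ne\{0\}$ is Banach, $\Theta\subsetneq Y$ is a closed convex cone, and $f\colon X\to Y$ is Lipschitzian around the point under consideration.

The *regular subdifferential* $\widehat\partial\theta(x)$ consists of those $x^*$ for which $\theta(x+h)\ge\theta(x)+\langle x^*,h\rangle-o(\|h\|)$. For a locally Lipschitzian $\theta$, the *limiting subdifferential* $\partial\theta(\bar x)$ consists of the weak* limits of sequences $x_k^*\in\widehat\partial\theta(x_k)$ with $x_k\to\bar x$. The limiting normal cone is denoted by $N(\bar x;\Omega)$.

We use Fabian's *fuzzy sum rule* [7], [13, Theorem 2.33]. Let $z$ be a local minimizer of $\theta_1+\theta_2$, where $\theta_1$ is Lipschitzian around $z$ and $\theta_2$ is lower semicontinuous and finite at $z$. Then for every $\eta>0$ there are $x_1,x_2\in\mathbb B_\eta(z)$ with

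$$0\in\widehat\partial\theta_1(x_1)+\widehat\partial\theta_2(x_2)+\eta\mathbb B_{X^*}.$$

The following consequence is standard.

**Lemma 2.1 (small subgradients near approximate minimizers).** *Let $s,\gamma>0$, let $\theta$ be Lipschitzian on $\mathbb B_s(z)$, and let $\theta(z)\le\inf_{\mathbb B_s(z)}\theta+\gamma s$. Then there are $x$ with $\|x-z\|<s$ and $u^*\in\widehat\partial\theta(x)$ with $\|u^*\|\le3\gamma$.*

**Proof.** Ekeland's principle gives $z'\in\mathbb B_{s/2}(z)$ minimizing $\theta+2\gamma\|\cdot-z'\|$ on $\mathbb B_s(z)$. Apply the fuzzy sum rule at $z'$. $\triangle$

Let $\Theta_+$ be the cone of functionals that are nonnegative on $\Theta$. By the scalarization formula [15, (2.10)], the limiting $\Theta$-coderivatives of [15] are generated by the triples

$$(x,u^*,z^*)\quad\text{with}\quad z^*\in\Theta_+\ \text{ and }\ u^*\in\widehat\partial\langle z^*,f\rangle(x). \tag{2.1}$$

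- The *sequential coderivative*: $x^*\in D^*_Nf(\bar x)(y^*)$ if some sequence of triples (2.1) satisfies $x_n\to\bar x$ and $(u_n^*,z_n^*)\to(x^*,y^*)$ weak*.
- The *cluster coderivative*: $x^*\in\breve D^*_Nf(\bar x)(y^*)$ if some such sequence satisfies $x_n\to\bar x$ and $(x^*,y^*)$ is a weak* cluster point of $(u_n^*,z_n^*)$.
- The *topological coderivative* $\overline D^*_Nf(\bar x)$ is defined like the sequential one, with nets in place of sequences.

Each is contained in the next. Given a nonempty convex weak* compact set $\Lambda\subset\Theta_+$ and $p\in Y$, put

$$\psi_p(x):=\max_{y^*\in\Lambda}\langle y^*,f(x)-p\rangle .$$

We call one of these coderivatives $D$ *adequate for* $(X,\Lambda)$ if the following holds for all $f$ and $\bar x$. Whenever

$$x_k\to\bar x,\qquad p_k\to0,\qquad x_k^*\in\widehat\partial\psi_{p_k}(x_k),\qquad x_k^*\stackrel{w^*}{\to}x^*, \tag{2.2}$$

there is $y^*\in\Lambda$ with $x^*\in Df(\bar x)(y^*)$ and $\langle y^*,f(\bar x)\rangle=\psi(\bar x)$.

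The cone $\Theta$ is *solid* if it has an interior point $e$. In this case $\Theta_+$ has the weak* compact *base*

$$\Lambda=\{y^*\in\Theta_+\mid\langle y^*,e\rangle=1\}. \tag{2.3}$$

For this $\Lambda$ and $F(x):=f(x)+\Theta$, separation gives $F^{-1}(p)=\{x\mid\psi_p(x)\le0\}$. The mapping $F$ is *metrically regular* around $(\bar x,0)$ if $d(x;F^{-1}(p))\le\kappa\,d(p;F(x))$ for some $\kappa$ and all $(x,p)$ near $(\bar x,0)$.

The next proposition follows the scheme of [15, Sections 4 and 6].

**Proposition 2.2 (consequences of adequacy).** *If $D$ is adequate for $(X,\Lambda)$, then (1.3) holds. Suppose in addition that $\Theta$ is solid, $\Lambda$ is given by (2.3), and $f(\bar x)\in-\Theta$. Then:*

**(i)** *(Regularity criterion.) The mapping $F$ is metrically regular around $(\bar x,0)$ provided that*

$$\big[\,0\in Df(\bar x)(y^*),\ \ \langle y^*,f(\bar x)\rangle=0\,\big]\Longrightarrow y^*=0. \tag{2.4}$$

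**(ii)** *(Multiplier rule.) Let $\bar x$ be a local minimizer of (1.1), where $\vartheta$ is locally Lipschitzian and $\Omega$ is closed. Then some nonzero pair $(\lambda,y^*)\in\mathbb R_+\times\Theta_+$ satisfies*

$$0\in\lambda\partial\vartheta(\bar x)+Df(\bar x)(y^*)+N(\bar x;\Omega),\qquad\langle y^*,f(\bar x)\rangle=0. \tag{2.5}$$

**Proof.** Estimate (1.3) is the case $p_k=0$.

Suppose that $F$ is not metrically regular. Choose $(x_k,p_k)$ within $k^{-2}$ of $(\bar x,0)$ such that

$$d(x_k;F^{-1}(p_k))>kd_k,\qquad d_k:=d(p_k;F(x_k)).$$

Then $0<d_k=O(k^{-2})$ and $\psi_{p_k}>0$ on $\mathbb B_{kd_k}(x_k)$. In particular, $\psi(\bar x)=0$. Moreover, $\psi_{p_k}(x_k)\le Md_k$ with $M:=\sup_\Lambda\|y^*\|$. Lemma 2.1 gives regular subgradients of $\psi_{p_k}$ of norm at most $3M/k$ at points tending to $\bar x$. By adequacy, (2.4) fails. This proves (i).

In (ii), take $(\lambda,y^*)=(1,0)$ if $\psi(\bar x)<0$. Otherwise $\bar x$ locally minimizes $\max\{\vartheta-\vartheta(\bar x),\psi\}$ on $\Omega$. The sum and maximum rules [13, Theorems 3.36 and 3.46] give

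$$0\in\lambda\partial\vartheta(\bar x)+(1-\lambda)\partial\psi(\bar x)+N(\bar x;\Omega)\quad\text{for some }\lambda\in[0,1].$$

Now use (1.3) and the positive homogeneity of $Df(\bar x)$. $\triangle$

## 3 Weak Fuzzy Estimates for Supremum Functions

To reach the weak topology we must test subgradients against elements of $X^{**}$. For $v\in\mathbb B_{X^{**}}$, let $\mathcal K(v)$ be the family of closed convex sets $C\subset\mathbb B_X$ whose weak* closure in $X^{**}$ contains $v$. By Goldstine's theorem, $\mathbb B_X\in\mathcal K(v)$. If $C\in\mathcal K(v)$, $x^*\in X^*$, and $\eta>0$, then

$$\{c\in C\mid|\langle x^*,c\rangle-\langle v,x^*\rangle|\le\eta\}\in\mathcal K(v). \tag{3.1}$$

We start with a version of the Clarke–Ledyaev mean value inequality [4]. The use of such inequalities for supremum functions comes from [12].

**Lemma 3.1 (descent along bidual directions).** *Let $\theta\colon X\to\mathbb R$ be Lipschitzian, $v\in\mathbb B_{X^{**}}$, and $\delta,R>0$. Assume that*

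$$\langle v,w^*\rangle\ge\delta\quad\text{whenever }w^*\in\widehat\partial\theta(x)\text{ and }\|x\|<R. \tag{3.2}$$

*If $C\in\mathcal K(v)$, $s>0$, and $\|z\|+s<R$, then $\inf_{c\in C}\theta(z-sc)\le\theta(z)-\delta s$.*

**Proof.** Fix $\delta'<\delta$ and $\eta>0$ with $\delta'+4\eta<\delta$. Give $\mathbb R\times X$ the sum norm, and consider the closed convex set

$$E:=\{(\tau,z-\tau c)\mid0\le\tau\le s,\ c\in C\}.$$

Ekeland's principle gives $(\tau_0,x_0)\in E$ with $\theta(x_0)+\delta'\tau_0\le\theta(z)$ that minimizes

$$\theta(x)+\delta'\tau+\eta\|(\tau,x)-(\tau_0,x_0)\|$$

on $E$. It suffices to show that $\tau_0=s$, since $\delta'<\delta$ is arbitrary.

Suppose that $\tau_0<s$. Let $\theta_2$ be the sum of the last term and the indicator function of $E$; it is convex. The fuzzy sum rule gives $w^*\in\widehat\partial\theta(x)$ with $\|x\|<R$, a point $(\tau_1,x_1)\in E$ with $\tau_1<s$, and a subgradient $(a,n^*)$ of $\theta_2$ at that point such that

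$$\|(\delta'+a,w^*+n^*)\|\le\eta.$$

For every $c\in C$, the direction $(1,-c)$ is feasible for $E$ at $(\tau_1,x_1)$. Thus $a-\langle n^*,c\rangle\le2\eta$, and hence $\langle w^*,c\rangle\le\delta'+4\eta$. It follows that $\langle v,w^*\rangle\le\delta'+4\eta<\delta$, contrary to (3.2). $\triangle$

The descent direction in Lemma 3.1 depends on the function. For a compact family, one direction can serve all the members.

**Proposition 3.2 (common descent for compact families).** *Let $T$ be a compact space. Let $\theta_t\colon X\to\mathbb R$, $t\in T$, be Lipschitzian with a common constant $L$, and let $t\mapsto\theta_t(x)$ be upper semicontinuous for each $x$. If all the $\theta_t$ satisfy (3.2) with the same $v,\delta,R$, then*

$$\inf_{\|x\|\le r}\ \max_{t\in T}\theta_t(x)\le\max_{t\in T}\theta_t(0)-\delta r\qquad\text{for }0<r<R.$$

**Proof.** Fix $a>\max_t\theta_t(0)$. Call a nonempty finite set $P\subset\mathbb B_\tau(0)$ *admissible at time* $\tau$ if

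$$\min_{z\in P}\theta_t(z)<a-\delta\tau\quad\text{for every }t\in T.$$

Thus $\{0\}$ is admissible at time $0$.

A *task* is a quadruple $(P,\tau,s,C)$ in which $P$ is admissible at time $\tau$, $0<s\le r-\tau$, and $C\in\mathcal K(v)$. A *solution* of the task is a finite set $A\subset C$ such that $P-sA$ is admissible at time $\tau+s$.

Every task has a solution. Indeed, for each $t$, Lemma 3.1 gives $z\in P$ and $c\in C$ with $\theta_t(z-sc)<a-\delta(\tau+s)$. This inequality persists in a neighborhood of $t$, and finitely many such neighborhoods cover $T$.

We need solutions of small diameter. For a nonempty finite set $A\subset\mathbb B_X$, define its width by

$$\omega_A(x^*):=\max_{c,c'\in A}\langle x^*,c-c'\rangle,\qquad x^*\in\mathbb B_{X^*}.$$

This function is weak* continuous and takes values in $[0,2]$. The width of a Minkowski average of sets is the average of their widths.

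Fix $\eta>0$. Call a weak* compact set $Q\subset\mathbb B_{X^*}$ *controlled* if, for every $\eta'>\eta$, every task has a solution $A$ with $\omega_A<\eta'$ on $Q$. We claim that $\mathbb B_{X^*}$ is controlled.

Since $X$ is Asplund, every nonempty bounded subset of $X^*$ has nonempty relatively weak* open subsets of arbitrarily small diameter [18]. We use a derivation of Szlenk type [21]. Put $M_0:=\mathbb B_{X^*}$. As long as $M_\alpha\ne\emptyset$, choose a nonempty relatively weak* open set $O_\alpha\subset M_\alpha$ of diameter at most $\eta/4$, and put $M_{\alpha+1}:=M_\alpha\setminus O_\alpha$. Take intersections at limit ordinals. Eventually $M_\alpha=\emptyset$. It therefore suffices to prove, by induction on $\alpha$, that *every weak\* compact set $Q\subset\mathbb B_{X^*}$ disjoint from $M_\alpha$ is controlled*.

For $\alpha=0$ the set $Q$ is empty. At a limit ordinal, compactness shows that $Q$ already misses an earlier set $M_\beta$.

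For the successor step, let $Q\cap M_{\alpha+1}=\emptyset$, so that $Q\cap M_\alpha\subset O_\alpha$. Take a task $(P,\tau,s,C)$ and $\eta'>\eta$. Shrink $C$ by (3.1), using a functional from $O_\alpha$ and the tolerance $\eta/4$. Then

$$\omega_A\le\eta\ \text{ on }Q\cap M_\alpha\quad\text{for every nonempty finite }A\subset C. \tag{3.3}$$

Choose $\eta''>\eta$ and $N\in\mathbb N$ with $\eta''+2/N<\eta'$, and put $P_0:=P$. For $j=1,\dots,N$, choose a solution $A_j$ of the task $(P_{j-1},\tau+(j-1)s/N,s/N,C)$ and define

$$P_j:=P_{j-1}-\frac sNA_j,\qquad Q_j:=\{x^*\in Q\mid\omega_{A_j}(x^*)\ge\eta''\}.$$

By (3.3), the compact set $Q_1\cup\dots\cup Q_{j-1}$ misses $M_\alpha$. The induction hypothesis thus allows us to choose $A_j$ with $\omega_{A_j}<\eta''$ on this set. With these choices the sets $Q_j$ are pairwise disjoint.

Now $A:=N^{-1}(A_1+\dots+A_N)$ is contained in $C$ and satisfies $P-sA=P_N$, so it solves the given task. Each point of $Q$ belongs to at most one $Q_j$. Hence $\omega_A\le\eta''+2/N<\eta'$ on $Q$, and the claim is proved.

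Consequently the task $(\{0\},0,r,\mathbb B_X)$ has a solution $A$ of diameter at most $2\eta$. Any $x\in-rA$ then satisfies $\theta_t(x)<a-\delta r+2L\eta r$ for all $t$. Let $\eta\downarrow0$ and $a\downarrow\max_t\theta_t(0)$. $\triangle$

In the next lemma it is essential that the bound on $\|w^*\|$ does not involve $\varphi$.

**Lemma 3.3 (replacing a maximum by one of its members).** *Let $T$ be compact. Let the functions $g_t$, $t\in T$, be Lipschitzian with constant $K>0$ on a common neighborhood of $z$, with $g_t(x)$ continuous in $t$. Put $g:=\max_tg_t$. Let $\varphi$ be Lipschitzian around $z$, and suppose that $0\in\widehat\partial(\varphi+g)(z)$. Then for any $v\in X^{**}$ and $\varepsilon>0$ there are $t\in T$, $x\in\mathbb B_\varepsilon(z)$, and $w^*\in\widehat\partial(\varphi+g_t)(x)$ such that*

$$\|w^*\|\le5K\qquad\text{and}\qquad\langle v,w^*\rangle<\varepsilon.$$

**Proof.** We may assume that $z=0$, $(\varphi+g)(0)=0$, $\|v\|\le1$, and $\varepsilon\le K$. Suppose that the conclusion fails. Choose $\rho\in(0,\varepsilon)$ such that the Lipschitz conditions hold on $\mathbb B_\rho(0)$ and

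$$(\varphi+g)(y)\ge-\tfrac\varepsilon2\|y\|\qquad\text{for }\|y\|\le\rho. \tag{3.4}$$

Define

$$\theta_t(x):=\inf_{\|y\|\le\rho}\big\{(\varphi+g_t)(y)+4K\|x-y\|\big\},\qquad x\in X. \tag{3.5}$$

These functions are $4K$-Lipschitzian in $x$ and upper semicontinuous in $t$, and $\theta_t(0)\le0$. If $\|x\|\le\rho$ and $g_t(x)=g(x)$, then $g_t(y)\ge g(y)-2K\|x-y\|$. Therefore (3.4) gives

$$\max_t\theta_t(x)\ge-\tfrac\varepsilon2\|x\|\qquad\text{for }\|x\|\le\rho. \tag{3.6}$$

We show that all the $\theta_t$ satisfy (3.2) with $\delta=\varepsilon$ and $R=\rho/20$. Proposition 3.2 will then contradict (3.6).

Let $\|x\|<\rho/20$, $w^*\in\widehat\partial\theta_t(x)$, and $0<\gamma\le K/6$. Choose $s\in(0,\rho/10]$ such that

$$\theta_t(x+h)\ge\theta_t(x)+\langle w^*,h\rangle-\gamma s\qquad\text{for }\|h\|\le s.$$

Let $y$ attain the infimum in (3.5) up to $\gamma s$. By (3.4),

$$(\varphi+g_t)(y)\ge(\varphi+g_t)(0)-3K\|y\|.$$

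Comparing $y$ with $0$ in (3.5), we obtain $\|y\|\le8\|x\|+\gamma s/K\le\rho/2$. We may thus use $y+h$ in the infimum defining $\theta_t(x+h)$, which yields

$$(\varphi+g_t)(y+h)\ge(\varphi+g_t)(y)+\langle w^*,h\rangle-2\gamma s\qquad\text{for }\|h\|\le s.$$

By Lemma 2.1, the function $\varphi+g_t$ has a regular subgradient $u^*$ at a point of $\mathbb B_\rho(0)$ with $\|u^*-w^*\|\le6\gamma$. Since $\|w^*\|\le4K$, we have $\|u^*\|\le5K$. Our supposition gives $\langle v,u^*\rangle\ge\varepsilon$. Letting $\gamma\downarrow0$, we get $\langle v,w^*\rangle\ge\varepsilon$, as required. $\triangle$

We now replace the supremum function by its members in many small portions. The errors are controlled by the greedy averaging argument known from approximation in Hilbert spaces [11].

**Theorem 3.4 (weak fuzzy estimate).** *Let $\Lambda\subset Y^*$ be nonempty and weak\* compact, let $\psi$ be defined by (1.2), and let $x^*\in\widehat\partial\psi(\bar x)$. For every $\varepsilon>0$ and every weak neighborhood $W$ of $0\in X^*$, there are $x\in\mathbb B_\varepsilon(\bar x)$ and $y^*\in\operatorname{co}\Lambda$ such that*

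$$x^*\in\widehat\partial\langle y^*,f\rangle(x)+W\qquad\text{and}\qquad\langle y^*,f(\bar x)\rangle\ge\psi(\bar x)-\varepsilon.$$

**Proof.** Decrease $\varepsilon$ so that the functions $\langle y^*,f\rangle$, $y^*\in\Lambda$, have a common Lipschitz constant $K>0$ on $\mathbb B_{2\varepsilon}(\bar x)$. Replace $\Lambda$ by its compact subset on which $\langle y^*,f(\bar x)\rangle\ge\psi(\bar x)-\varepsilon$. This does not change $\psi$ near $\bar x$, and it makes the last assertion automatic.

Fix $v_1,\dots,v_m\in\mathbb B_{X^{**}}$ and put

$$q(u^*):=\sum_{l=1}^m\langle v_l,u^*-x^*\rangle^2.$$

Given $N\in\mathbb N$, start with $x_0:=\bar x$ and $u_0^*:=x^*$. We construct $x_j$, $y_j^*\in\Lambda$, and $u_j^*$ for $j=1,\dots,N$ so that

$$u_j^*\in\widehat\partial\Big(\frac1N\sum_{i=1}^j\langle y_i^*,f\rangle+\Big(1-\frac jN\Big)\psi\Big)(x_j).$$

To pass from $j$ to $j+1$, apply Lemma 3.3 at $x_j$ to the family $N^{-1}\langle y^*,f\rangle$, $y^*\in\Lambda$, with

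$$\varphi:=\frac1N\sum_{i=1}^j\langle y_i^*,f\rangle+\Big(1-\frac{j+1}N\Big)\psi-u_j^*,\qquad v:=\sum_{l=1}^m\langle v_l,u_j^*-x^*\rangle v_l.$$

We obtain $y_{j+1}^*\in\Lambda$, $x_{j+1}\in\mathbb B_{\varepsilon/N}(x_j)$, and $u_{j+1}^*=u_j^*+w^*$, where $\|w^*\|\le5K/N$ and $\langle v,w^*\rangle<N^{-2}$. Expanding the squares gives

$$q(u_{j+1}^*)\le q(u_j^*)+\frac{2+25mK^2}{N^2}.$$

Thus $y^*:=N^{-1}\sum_{i=1}^Ny_i^*$ satisfies $u_N^*\in\widehat\partial\langle y^*,f\rangle(x_N)$, where $x_N\in\mathbb B_\varepsilon(\bar x)$ and $q(u_N^*)\le(2+25mK^2)/N$. Since $v_1,\dots,v_m$ and $N$ are arbitrary, the theorem follows. $\triangle$

The estimate in [15, Theorem 3.2] has weak* neighborhoods and does not require $\Lambda$ to be compact. Here compactness cannot be omitted: take $f$ to be the identity on $c_0$, $\Lambda$ to be the set of coordinate functionals, $\bar x=0$, and $x^*=0$. Lemma 7.1 below shows that weak neighborhoods cannot in general be replaced by norm neighborhoods.

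## 4 Cluster Coderivatives in Asplund Spaces

The weak topology has the countability property that the weak* topology lacks. We exploit it by the covering argument behind Kaplansky's theorem on weak closures; see [8].

**Theorem 4.1 (cluster points suffice).** *Under the standing assumptions, $\breve D^*_N$ is adequate for $(X,\Lambda)$ for every nonempty convex weak\* compact set $\Lambda\subset\Theta_+$. Hence all the conclusions of Proposition 2.2 hold with $D=\breve D^*_N$.*

**Proof.** Take sequences as in (2.2), with $k$ large. Let $E_k$ be the set of triples $(x,u^*,y^*)$ satisfying

$$\|x-x_k\|\le\tfrac1k,\quad y^*\in\Lambda,\quad u^*\in\widehat\partial\langle y^*,f\rangle(x),\quad\langle y^*,f(x_k)-p_k\rangle\ge\psi_{p_k}(x_k)-\tfrac1k.$$

Each triple determines the relatively weak* open set

$$\big\{(v_1,\dots,v_k)\in(\mathbb B_{X^{**}})^k\ \big|\ |\langle v_l,u^*-x_k^*\rangle|<\tfrac1k\ \text{ for all }l\big\}.$$

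By Theorem 3.4 applied to $f-p_k$, these sets cover the compact space $(\mathbb B_{X^{**}})^k$. Choose a finite subset $E_k'\subset E_k$ that gives a subcover.

List the finite sets $E_k'$ one after another as a sequence $(z_n,u_n^*,y_n^*)$, and let $k(n)$ be the index of the block containing the $n$th term. Since the blocks are finite, $k(n)\to\infty$. Hence

$$z_n\to\bar x,\qquad\langle y_n^*,f(\bar x)\rangle\to\psi(\bar x),\qquad x_{k(n)}^*\stackrel{w^*}{\to}x^*. \tag{4.1}$$

Every weak neighborhood of the origin contains $u_n^*-x_{k(n)}^*$ for at least one $n$ in each sufficiently late block. Thus

$$0\text{ is a weak cluster point of the bounded sequence }\big(u_n^*-x_{k(n)}^*\big). \tag{4.2}$$

Take a subnet along which this sequence tends weakly to $0$ and $y_n^*$ tends weak* to some $y^*\in\Lambda$. Then $(x^*,y^*)$ is a weak* cluster point of $(u_n^*,y_n^*)$. By (4.1), we have $x^*\in\breve D^*_Nf(\bar x)(y^*)$ and $\langle y^*,f(\bar x)\rangle=\psi(\bar x)$. $\triangle$

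This removes the restriction $\dim X<\infty$ from the cluster assertion of [15, Theorem 3.3], and hence from those of [15, Theorem 4.1 and Corollary 4.3], which are deduced from it. It also proves the sufficient condition for metric regularity in [15, Theorem 6.2] on Asplund spaces, an extension announced there without proof.

The following example, in the spirit of [2], shows that the change of coderivative is a real improvement.

**Example 4.2 (nets can destroy the qualification condition).** Let $X$ be the Asplund space of continuous functions on $[0,\omega_1]$ that vanish at $\omega_1$. Take $Y=\mathbb R$, $\Theta=\mathbb R_+$, and $f(x)=-\|x\|$.

Regular subgradients of $f$ exist only where the norm is Fréchet differentiable. They are therefore signed evaluations $\pm\delta_\alpha$ with $\alpha<\omega_1$. Every isolated ordinal $\alpha$ occurs at points arbitrarily close to $0$, namely at small multiples of the characteristic function of $\{\alpha\}$. Letting $\alpha\to\omega_1$ gives $0\in\overline D^*_Nf(0)(1)$.

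On the other hand, a sequence of countable ordinals is bounded below $\omega_1$. Hence $\breve D^*_Nf(0)(1)\subset\{\pm\delta_\alpha\mid\alpha<\omega_1\}$. Thus (2.4) holds at $\bar x=0$ for the cluster coderivative and fails for the topological one.

## 5 Sequential Coderivatives and the Constraint Space

In view of (4.2), the relevant property of the decision space is the following.

**(P)** *Every bounded sequence in $X^*$ that has $0$ as a weak cluster point has a weak\* null subsequence.*

It holds in each of these cases:

- $X$ is weakly compactly generated, in particular reflexive or separable, since $\mathbb B_{X^*}$ is then weak* angelic [8].
- $X^*$ contains no copy of $l^1$, since bounded sets in separable spaces without $l^1$ are weakly sequentially dense in their weak closures [20].
- $X=\mathcal C[0,\omega_1]$, since any sequence of measures on $[0,\omega_1]$ is carried by a countable compact set.

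The necessity statements of this section and the next come from one construction.

**Lemma 5.1 (an obstruction to sequential rules).** *Let $X\ne\{0\}$, let $\Theta$ be solid, and let $\Lambda$ be given by (2.3). Suppose that $(y_k)\subset Y$ is bounded, that $\max_{y^*\in\Lambda}\langle y^*,y_k\rangle=0$ for all $k$, and that no weak\* convergent sequence $(y_n^*)\subset\Lambda$ satisfies $\langle y_n^*,y_{k_n}\rangle\to0$ with $k_n\to\infty$. Then both (1.3) and the regularity criterion fail with $D=D_N^*$ for some Lipschitzian $f\colon X\to Y$.*

**Proof.** It is enough to treat $X=\mathbb R$, since the example can be composed with a nonzero functional. Put

$$l_k:=2^{-2k^2},\qquad J_k:=[2^{-k},2^{-k}+l_k],\qquad r_k:=\sum_{j>k}l_j=o(l_k).$$

Writing $|J|$ for the length of an interval $J$, define

$$f(x):=-xe+\sum_{k=1}^\infty\big|J_k\cap(-\infty,x]\big|\,(e+y_k).$$

Then $f(0)=0$. The derivative of $f$ is $y_k$ in the interior of $J_k$, and it is $-e$ outside $\bigcup_kJ_k$, including at $0$.

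For $y^*\in\Lambda$, a regular subgradient of $\langle y^*,f\rangle$ equals $-1$ outside $\bigcup_kJ_k$. On $J_k$ it lies between $-1$ and $\langle y^*,y_k\rangle\le0$. Suppose that $0\in D_N^*f(0)(y^*)$ with $y^*\neq0$. Dividing the approximating functionals by their values at $e$ produces a sequence in $\Lambda$ of the excluded kind. Hence (2.4) holds with $D=D_N^*$, and $0$ does not belong to the right-hand side of (1.3) at $\bar x=0$.

Choose $z_k^*\in\Lambda$ with $\langle z_k^*,y_k\rangle=0$. All the functions $\langle y^*,f\rangle$, $y^*\in\Lambda$, are nonincreasing, and $\langle z_k^*,f\rangle$ is constant on $J_k$. Since $f(2^{-k})=-2^{-k}e+O(r_k)$, the oscillation of $\psi$ on $J_k$ is $O(r_k)=o(l_k)$. Lemma 2.1 gives $0\in\partial\psi(0)$, so (1.3) fails.

Finally, for $s>0$ and $p:=f(2^{-k})-se$, testing with $z_k^*$ shows that

$$d(2^{-k};F^{-1}(p))\ge l_k,\qquad\text{whereas}\qquad d(p;F(2^{-k}))\le s\|e\|.$$

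Since $s$ may be arbitrarily small for each $k$, the mapping $F$ is not metrically regular around $(0,0)$. $\triangle$

**Theorem 5.2 (characterization of the constraint spaces).** *Let $X\ne\{0\}$ be an Asplund space with property* (P). *The following are equivalent:*

**(a)** *The ball $\mathbb B_{Y^*}$ is weak\* sequentially compact.*

**(b)** *$D_N^*$ is adequate for $(X,\Lambda)$ for every cone $\Theta$ and every nonempty convex weak\* compact set $\Lambda\subset\Theta_+$.*

**(c)** *Estimate (1.3) holds with $D=D_N^*$ for every solid cone $\Theta$, every base (2.3), and every $f$.*

**(d)** *The regularity criterion holds with $D=D_N^*$ for every solid cone $\Theta$ and every $f$.*

**Proof.** Assume (a), and consider the sequence constructed in the proof of Theorem 4.1. By (4.1), (4.2), and (P), a subsequence of $(u_n^*)$ converges weak* to $x^*$. Along a further subsequence, $(y_n^*)$ converges weak* as well. This proves (b). Proposition 2.2 shows that (b) implies (c) and (d).

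Suppose now that (a) fails, and take a bounded sequence $(a_k^*)\subset Y^*$ without weak* convergent subsequences. Fix $e\in Y$ and $e^*\in Y^*$ with $\langle e^*,e\rangle=1$, and put

$$z_k^*:=a_k^*+(1-\langle a_k^*,e\rangle)e^*.$$

This sequence has no weak* convergent subsequence either, and $\langle z_k^*,e\rangle=1$. It is not totally bounded, so we may assume that it is $\delta$-separated for some $\delta>0$. Let $z^*$ be one of its weak* cluster points, and put $b_k^*:=z_k^*-z^*$.

Only finitely many $b_k^*$ lie within $\delta/3$ of a given finite-dimensional subspace, while infinitely many lie in any weak* neighborhood of $0$. We can therefore select a subsequence inductively, together with vectors $w_k\in Y$, so that after relabeling

$$\|w_k\|\le4/\delta,\qquad\langle b_k^*,w_k\rangle=1,\qquad\langle b_j^*,w_k\rangle=0\ \ (j<k),\qquad|\langle b_j^*,w_k\rangle|\le\tfrac12\ \ (j>k).$$

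Here $w_k$ exists because the distance from $b_k^*$ to the span of its predecessors equals the norm of its restriction to their common kernel. The bounded sequence $y_k:=2(w_k-\langle z_k^*,w_k\rangle e)$ satisfies

$$\langle z_k^*,y_k\rangle=0,\qquad\langle z_j^*,y_k\rangle\le-1\quad(j\ne k).$$

The cone $\Theta:=\{y\mid\langle z_k^*,y\rangle\ge0\text{ for all }k\}$ has $e$ in its interior. By the bipolar theorem, its base (2.3) is $\Lambda=\mathrm{cl}^*\mathrm{co}\{z_k^*\mid k\in\mathbb N\}$. For each $k$, any $y^*\in\Lambda$ can be written as $\lambda z_k^*+(1-\lambda)w^*$ with $\lambda\in[0,1]$ and $w^*\in\mathrm{cl}^*\mathrm{co}\{z_j^*\mid j\ne k\}$. Then $\langle y^*,y_k\rangle\le-(1-\lambda)$, and so

$$\|y^*-z_k^*\|\le(\operatorname{diam}\Lambda)\,|\langle y^*,y_k\rangle|.$$

A sequence of the kind excluded in Lemma 5.1 would thus give a weak* convergent subsequence of $(z_k^*)$. Hence the lemma applies, and both (c) and (d) fail. $\triangle$

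## 6 Applications to Semi-Infinite Programming

For a particular cone, less than sequential compactness may be enough. Let $T$ be a compact Hausdorff space, $Y=\mathcal C(T)$, and $\Theta=\mathcal C_+(T)$. Write $f(x,t):=f(x)(t)$. For $e\equiv1$, the base $\Lambda$ consists of the Radon probability measures, and $\psi(x)=\max_tf(x,t)$.

**Theorem 6.1 (characterization of the index sets).** *Let $X=\mathbb R^n$ with $n\ge1$. In the above setting, the following are equivalent:*

**(a)** *For every sequence of nonempty open sets $U_k\subset T$, there are a subsequence $(k_j)$ and weak\* convergent probability measures $\mu_j$ with $\mu_j(U_{k_j})=1$.*

**(b)** *$D_N^*$ is adequate for $(X,\Lambda)$.*

**(c)** *Estimate (1.3) holds with $D=D_N^*$ for every $f$.*

**(d)** *The regularity criterion holds with $D=D_N^*$ for every $f$.*

**Proof.** By Proposition 2.2, (b) implies (c) and (d).

Suppose that $(U_k)$ violates (a). Choose continuous functions $y_k\colon T\to[-1,0]$ that attain $0$ and equal $-1$ outside $U_k$. If probability measures $\mu_j$ converge weak* and $\langle\mu_j,y_{k_j}\rangle\to0$ with $k_j\to\infty$, then $\mu_j(U_{k_j})\to1$. Their normalized restrictions to $U_{k_j}$ then converge as well, which is impossible. By Lemma 5.1, both (c) and (d) fail.

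To prove that (a) implies (b), we first establish the following claim.

*Let $z^*\in\widehat\partial\psi_p(z)$ and $\varepsilon>0$. There are nonempty open subsets $U_0,\dots,U_n$ of*

$$T':=\{t\mid f(z,t)-p(t)>\psi_p(z)-\varepsilon\}$$

*with this property: for any probability measures $\mu_i$ with $\mu_i(U_i)=1$, there are $\nu\in\operatorname{co}\{\mu_0,\dots,\mu_n\}$, $x\in\mathbb B_\varepsilon(z)$, and $u^*\in\widehat\partial\langle\nu,f\rangle(x)$ with $\|u^*-z^*\|\le4\varepsilon$.*

Put $g_t(x):=f(x,t)-p(t)-\langle z^*,x\rangle$. Choose a small closed ball $B\subset\mathbb B_\varepsilon(z)$ centered at $z$ on which $f$ is Lipschitzian, all maximizing indices belong to $T'$, and $z$ is the unique minimizer of $\max_tg_t+\varepsilon\|\cdot-z\|$.

The mapping $t\mapsto g_t\in\mathcal C(B)$ is continuous. Hence $\max_tg_t$ can be approximated uniformly on $B$ by

$$g:=\max_{t\in T_0}(g_t+c_t),$$

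where $T_0\subset T'$ is finite and the constants $c_t$ are small. We can arrange that no $n+2$ of the functions $g_t+c_t$ take the same value at any point of $B$. Indeed, for distinct indices $s_0,\dots,s_{n+1}$, the Lipschitzian mapping

$$x\mapsto\big(g_{s_i}(x)-g_{s_0}(x)\big)_{i=1}^{n+1}$$

has a Lebesgue null range in $\mathbb R^{n+1}$. Thus almost every choice of the constants works.

If the approximation is close enough, $g+\varepsilon\|\cdot-z\|$ attains its minimum over $B$ at an interior point $\widehat x$. List the indices active for $g$ at $\widehat x$ as $t_0,\dots,t_n$, with repetitions if necessary. Then $\widehat x$ is a strict local minimizer of

$$\max_i(g_{t_i}+c_{t_i})+2\varepsilon\|\cdot-\widehat x\|.$$

For sufficiently small open neighborhoods $U_i\subset T'$ of $t_i$, this function still has a local minimizer in $\operatorname{int}B$ when each $g_{t_i}+c_{t_i}$ is replaced by $\widetilde g_i:=\int g_t\,d\mu_i+c_{t_i}$ with $\mu_i(U_i)=1$. The fuzzy sum rule gives a regular subgradient of $\max_i\widetilde g_i$ of norm at most $3\varepsilon$ at a point of $\operatorname{int}B$. Apply Theorem 3.4 to the mapping $(\widetilde g_0,\dots,\widetilde g_n)$ and the coordinate functionals. Since the weak and norm topologies of $X^*$ coincide, the claim follows.

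Now take sequences as in (2.2), and apply the claim to $(x_k,p_k,x_k^*)$ with $\varepsilon=1/k$. Using (a) $n+1$ times, choose the measures $\mu_{k,i}$ along a subsequence so that they converge for every $i$. Along a further subsequence, the coefficients of the resulting convex combinations $\nu_k$ converge too. The limit $\nu$ of $(\nu_k)$ satisfies $x^*\in D_N^*f(\bar x)(\nu)$ and $\langle\nu,f(\bar x)\rangle=\psi(\bar x)$. $\triangle$

Condition (a) is a version for measures of the selective sequential pseudocompactness of Dorantes-Aldama and Shakhmatov [6]. It holds for every product of compact metric spaces. Indeed, one can choose points $t_k\in U_k$ that agree outside a countable set of coordinates. In particular, it holds for $T=[0,1]^{\mathbb R}$, although the dual ball of $\mathcal C(T)$ is not weak* sequentially compact.

Condition (a) fails for $l^\infty(I)=\mathcal C(\beta I)$ whenever $I$ is infinite, as distinct singletons $U_k\subset I$ show. The next example shows that the optimality conditions of [15, Theorem 7.2] have no sequential counterpart, even for countably many constraints in one variable.

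**Example 6.2 (no sequential multipliers in $l^\infty$).** Let $J_k:=(2^{-k-1},2^{-k+2})$, and consider the problem

$$\text{minimize }-x\ \text{ subject to }\ f(x,k):=-x+8\,d(x;\mathbb R\setminus J_k)\le0,\quad k\in\mathbb N.$$

Negative points are infeasible, and $f(x,k)\ge x>0$ on $[2^{-k},2^{-k+1}]$. Thus $\bar x=0$ is an isolated feasible point and hence a local minimizer.

For a nonnegative finitely additive measure $\mu$, every $u\in\widehat\partial\langle\mu,f\rangle(x)$ satisfies

$$|u+\mu(\mathbb N)|\le8\sum_{k:\ x\in\operatorname{cl}J_k}\mu(\{k\}).$$

This includes $x=0$, where $\langle\mu,f\rangle$ is differentiable because $\mu(\{k\})\to0$. If a *sequence* $(\mu_n)$ converges weak* to $\mu$, Phillips' lemma [5, Chapter VII] gives $\sum_k|\mu_n(\{k\})-\mu(\{k\})|\to0$. Therefore

$$D_N^*f(0)(\mu)=\{-\mu(\mathbb N)\}.$$

Condition (2.5) becomes $\lambda+\mu(\mathbb N)=0$, which no nonzero nonnegative pair $(\lambda,\mu)$ satisfies.

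## 7 Infinite Programs with a Compact Interval of Indices

In this section $Y=\mathcal C[0,1]$, whose dual ball is even weak* metrizable. We first construct a system on $c_0$, and then place copies of it at different distances from the origin of a larger Asplund space.

Let $\Delta:=\{-1,1\}^{\mathbb N}$, and let $\Sigma$ be the tree of finite sign sequences, including the empty one. For $b\in\Delta$, put

$$b|n:=(b_1,\dots,b_n),\qquad b^n:=(b_1,\dots,b_{n-1},-b_n).$$

A function $x$ on $\Sigma$ *follows* $b$ if $b_nx(b|(n-1))\ge0$ for all $n\ge1$. Every function follows at least one $b$. Let $\mathcal S$ be the set of norm-one elements of $l^1(\Sigma)$ that follow some $b$ and vanish outside the branch $\{b|n\mid n\ge0\}$.

For $x\in c_0(\Sigma)$, $s\in\Sigma$ of length $n\ge1$, and $\sigma\in\Delta$, define

$$d_s(x):=\max\Big\{0,\ \min_{1\le i\le n}s_i\,x(s|(i-1))\Big\},\qquad h(x,\sigma):=\sup_{n\ge1}d_{\sigma^n}(x).$$

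The function $h$ is $1$-Lipschitzian in $x$, and $0\le h(x,\sigma)\le\|x\|$. It is continuous in $\sigma$, because $d_s(x)\to0$ as the length of $s$ tends to infinity.

**Lemma 7.1 (subgradients concentrated on branches).** *We have $\min_\sigma h(x,\sigma)=0$ for every $x\in c_0(\Sigma)$. If $\mu$ is a probability measure on $\Delta$ and $h_\mu:=\int h(\cdot,\sigma)\,d\mu$, then $\widehat\partial(-h_\mu)(x)\subset-\mathcal S$ for every $x$.*

**Proof.** Let $x$ follow $b$. Then $h(x,b)=0$. If $\sigma$ first differs from $b$ at position $n$, then

$$h(x,\sigma)=d_{b|n}(x)=\min_{1\le i\le n}b_i\,x(b|(i-1)). \tag{7.1}$$

Let $-w\in\widehat\partial(-h_\mu)(x)$. Then $\|w\|\le1$ and

$$h_\mu(x+u)-h_\mu(x)\le\langle w,u\rangle+o(\|u\|). \tag{7.2}$$

By (7.1), changing $x$ outside the branch of $b$ does not change $h_\mu(x)$, and increasing $b_nx(b|(n-1))$ does not decrease it. Hence $w$ vanishes outside this branch and follows $b$. It remains to show that $\|w\|\ge1$.

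Given a small $\varepsilon>0$, choose $N$ so large that $|x(b|N)|<\varepsilon^2$ and the set $Z$ of sequences first differing from $b$ at position $N+1$ has $\mu(Z)<\varepsilon$. Writing $\mathbf 1_s$ for the unit vectors, put

$$u:=\varepsilon\sum_{i=1}^Nb_i\mathbf 1_{b|(i-1)}-\varepsilon b_{N+1}\mathbf 1_{b|N}.$$

There are three cases.

- If $\sigma$ first differs from $b$ at some $n\le N$, then $h(x+u,\sigma)\ge d_{b|n}(x+u)=h(x,\sigma)+\varepsilon$.
- If $\sigma|(N+1)=b|(N+1)$, then $h(x,\sigma)\le\varepsilon^2$ and $h(x+u,\sigma)\ge d_{b^{N+1}}(x+u)\ge\varepsilon-\varepsilon^2$.
- If $\sigma\in Z$, then $h(x+u,\sigma)\ge h(x,\sigma)-\varepsilon$.

Integration gives $h_\mu(x+u)-h_\mu(x)\ge\varepsilon-4\varepsilon^2$. Since $\|u\|=\varepsilon$, relation (7.2) yields $\|w\|\ge1$. $\triangle$

For $x\in l^\infty(\mathbb N\times\Sigma)$, call $x^{(k)}:=x(k,\cdot)$ its *$k$th row*. The space constructed next is of Johnson–Lindenstrauss type [10]. Avilés, Martínez-Cervantes, and Rodríguez [1] used the continuum hypothesis to control weak* convergent convex combinations in such spaces, and our recursion is in the same spirit.

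**Lemma 7.2 (an Asplund space that detects all branch sequences).** *Assume the continuum hypothesis. There is an Asplund space $X$ with $c_0(\mathbb N\times\Sigma)\subset X\subset l^\infty(\mathbb N\times\Sigma)$ that has the following properties:*

**(i)** *All rows of elements of $X$ belong to $c_0(\Sigma)$.*

**(ii)** *For any $k_1<k_2<\cdots$ and $w_j\in\mathcal S$, there is $z\in\mathbb B_X$, supported on rows of one parity, with $\limsup_j|\langle w_j,z^{(k_j)}\rangle|>0$.*

**Proof.** Say that $z$ *detects* $(k_j,w_j)$ if the last inequality holds. Two sets are *almost disjoint* if their intersection is finite.

Consider the infinite subsets of $\mathbb N\times\Sigma$ that lie in rows of one parity and meet each row at most once. Let $\mathcal A$ be a maximal almost disjoint family of such sets. Suppose that $\limsup_j\|w_j\|_\infty>0$. Along a subsequence with $k_j$ of one parity, choose nodes $s_j$ with $|w_j(s_j)|$ bounded away from zero. The set $\{(k_j,s_j)\}$ has infinite intersection with some $A\in\mathcal A$, and the characteristic function $\mathbf 1_A$ detects the sequence.

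There are continuum many sequences $(k_j,w_j)$ with $\|w_j\|_\infty\to0$. Enumerate them by $\alpha<\omega_1$. We construct vectors $z_\alpha$ with almost disjoint supports, each supported on rows of one parity. Every row of $z_\alpha$ will have the form

$$r=\mathbf 1_E\operatorname{sign}w'\quad\text{with }E\subset\Sigma\text{ finite and }w'\in\mathcal S.$$

Two elements of $\mathcal S$ have opposite signs at no more than one node, namely the node where their branches separate. Thus every such row satisfies

$$\langle w,r\rangle\ge\sum_{s\in\operatorname{supp}r}|w(s)|-2\|w\|_\infty\qquad\text{for all }w\in\mathcal S. \tag{7.3}$$

At stage $\alpha$, put $z_\alpha:=0$ if the $\alpha$th sequence $(k_j,w_j)$ is detected by an earlier vector. Otherwise, (7.3) shows that the $|w_j|$-mass of $\operatorname{supp}z_\beta^{(k_j)}$ tends to zero for each $\beta<\alpha$.

List the countably many earlier vectors. Choose $j_1<j_2<\cdots$, with $k_{j_m}$ of one parity, so that the supports of the first $m$ listed vectors together have $|w_{j_m}|$-mass less than $1/2$ in row $k_{j_m}$. In that row, choose a finite set $E_m$ that avoids these supports and has mass at least $1/2$. Let row $k_{j_m}$ of $z_\alpha$ be $\mathbf 1_{E_m}\operatorname{sign}w_{j_m}$, and let the other rows vanish. Then $z_\alpha$ detects the sequence, and its support is almost disjoint from all the earlier supports.

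Let $X$ be the closed linear span of the unit vectors, the vectors $\mathbf 1_A$ with $A\in\mathcal A$, and the vectors $z_\alpha$. It satisfies (ii). It also satisfies (i), since all rows of the generators are finitely supported.

It remains to verify that $X$ is Asplund. Any separable subspace lies in the closed span of a countable set $G$ of generators that contains all the unit vectors. Evaluation maps $\mathbb N\times\Sigma$ into $\{-1,0,1\}^G$. Let $H$ be the closure of its image. A point of $H$ outside the image vanishes on all the unit vectors. By almost disjointness, it is nonzero on at most one $\mathbf 1_A$ and at most one $z_\alpha$. Hence $H$ is countable. The closed span of $G$ embeds isometrically into $\mathcal C(H)$, so its dual is separable. $\triangle$

**Theorem 7.3 (failure of sequential rules for $Y=\mathcal C[0,1]$).** *Assume the continuum hypothesis, and let $\Theta=\mathcal C_+[0,1]$. There are an Asplund space $X$ and a Lipschitzian mapping $f\colon X\to\mathcal C[0,1]$ with $f(0)=0$ such that*

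$$\max_tf(x,t)=0\ \text{ for all }x\in X,\qquad0\notin D_N^*f(0)(\mu)\ \text{ for all }\mu\in\Theta_+\setminus\{0\}. \tag{7.4}$$

*Consequently, (1.3) and the regularity criterion fail with $D=D_N^*$. So does the multiplier rule at the minimizer $(0,0)\in X\times\mathbb R$ of the program*

$$\text{minimize }r\ \text{ subject to }\ f(x,t)\le r,\quad t\in[0,1]. \tag{7.5}$$

**Proof.** It suffices to obtain (7.4) for the index set $\Delta\times\Delta$. We can then identify this set with the ternary Cantor set and extend $f(x,\cdot)$ affinely across the gaps. The extension operator is linear and positive, and it preserves constants and maxima. It therefore preserves (7.4).

Take $X$ from Lemma 7.2. For $x\ne0$ and $k\in\mathbb N$, put

$$\ell(x):=\big(\max\{1,\log(1/\|x\|)\}\big)^{1/2},\qquad\chi_k(x):=\max\{0,1-|\ell(x)-k|\}.$$

The numbers $\chi_k(x)$ sum to one, and at most two consecutive ones are nonzero. For $t=(t_0,t_1)\in\Delta\times\Delta$, define $f(0,t):=0$ and

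$$f(x,t):=-\sum_k\chi_k(x)\,h\big(x^{(k)},t_{k\bmod2}\big),\qquad x\ne0.$$

Then $f(x,\cdot)$ is continuous, and $\max_tf(x,t)=0$ by Lemma 7.1.

For $x\neq0$ and $y$ sufficiently close to $x$, we have

$$\|y\|\sum_k|\chi_k(y)-\chi_k(x)|\le2\|y\|\,|\ell(y)-\ell(x)|\le\frac2{\ell(x)}\|y-x\|. \tag{7.6}$$

Thus $\|f(y)-f(x)\|\le3\|y-x\|$ for $y$ near $x$. The same holds at $x=0$, since $\|f(y)\|\le\|y\|$. Hence $f$ is Lipschitzian on $X$.

We claim that *there is no weak\* null sequence $u_j^*\in\widehat\partial\langle\mu_j,f\rangle(x_j)$ with $0\ne x_j\to0$ and probability measures $\mu_j$.*

Suppose that there is one, and choose $k_j$ with $a_j:=\chi_{k_j}(x_j)\ge1/2$. Then $k_j\to\infty$, and we may assume that $(k_j)$ is strictly increasing. Put $\varepsilon_j:=2/\ell(x_j)\to0$. Let $g_j$ be the function obtained from $\langle\mu_j,f\rangle$ by freezing the coefficients $\chi_k$ at $x_j$. By (7.6),

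$$\langle u_j^*,v\rangle\le g_j(x_j+v)-g_j(x_j)+2\varepsilon_j\|v\|\qquad\text{for all small }v\in X. \tag{7.7}$$

First restrict (7.7) to vectors supported on row $k_j$, which form a copy of $c_0(\Sigma)$. On this row, $g_j$ equals $-a_jh_\nu$ plus a constant, where $\nu$ is a marginal of $\mu_j$. Lemmas 2.1 and 7.1 give $w_j\in\mathcal S$ such that the restriction of $u_j^*$ to this row is within $6\varepsilon_j$ of $-a_jw_j$.

Next, if $v$ vanishes on rows $k_j-1$, $k_j$, and $k_j+1$, then $g_j$ is constant in the direction $v$. In this case (7.7) gives $|\langle u_j^*,v\rangle|\le2\varepsilon_j\|v\|$.

By Lemma 7.2 there are $z\in\mathbb B_X$, supported on rows of one parity, and $c>0$ such that $|\langle w_j,z^{(k_j)}\rangle|\ge c$ for infinitely many $j$. For these $j$, the vector $z$ vanishes on rows $k_j\pm1$. Splitting $z$ into its row $k_j$ and the remainder gives

$$|\langle u_j^*,z\rangle|\ge\frac c2-8\varepsilon_j.$$

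This contradiction proves the claim.

At the origin, $\widehat\partial\langle\mu,f\rangle(0)=\emptyset$ for every probability measure $\mu$. Indeed, $0$ maximizes $\langle\mu,f\rangle$, so a regular subgradient there would vanish and would force $\langle\mu,f(y)\rangle=o(\|y\|)$. Lemma 2.1 on the balls $\mathbb B_{\|y\|/2}(y)$, with $0\neq y\to0$, would then contradict the claim.

Finally, if nonnegative measures converge weak* to $\mu\ne0$, their masses converge to a positive number. Normalizing them shows that $0\notin D_N^*f(0)(\mu)$. This proves (7.4).

Since $\psi\equiv0$, we have $0\in\partial\psi(0)$, so (1.3) fails. Condition (2.4) holds, but $F^{-1}(p)=\emptyset$ for every negative constant function $p$, so the regularity criterion fails. For program (7.5), condition (2.5) reads $\lambda=\mu([0,1])$ and $0\in D_N^*f(0)(\mu)$. By (7.4), it forces $(\lambda,\mu)=(0,0)$. $\triangle$

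Program (7.5) does have a cluster multiplier, by Theorem 4.1. Since the continuum hypothesis is consistent relative to ZFC [9], the sequential multiplier rule for all Asplund decision spaces cannot be proved in ZFC, even for constraints indexed by $[0,1]$, provided that ZFC is consistent.
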